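\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem*{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}
\def\va{{\mathbf a}}\def\vb{{\mathbf b}}\def\vc{{\mathbf c}}\def\vd{{\mathbf d}}
\def\ve{{\mathbf e}}\def\vg{{\mathbf g}}\def\vh{{\mathbf h}}\def\vn{{\mathbf n}}
\def\vu{{\mathbf u}}\def\vv{{\mathbf v}}\def\vw{{\mathbf w}}\def\vx{{\mathbf x}}
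\def\vy{{\mathbf y}}\def\vz{{\mathbf z}}

\title[Low-Memory Solvers under Time-Varying Noise and Corruption]{On the Breakdown Point of Deterministic Low-Memory Solvers for Gaussian Linear Systems with Time-Varying Noise and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile randomized Kaczmarz method tolerates a small fraction of corrupted measurements even when the corruption changes in every iteration. We prove that time variation nevertheless has a price, and we determine it. We consider deterministic methods that make repeated passes over a fixed $m\times n$ Gaussian system. A fraction $\beta$ of the measurements is corrupted, and both the measurements and the matrix carry adversarial noise of an arbitrarily small constant level. When $m$ is a sufficiently large power of $n$, the breakdown point of methods with $o(n^2)$ bits of memory and $e^{o(n)}$ passes is $1/2$ if the perturbation is \emph{static}. It is exactly the $\ell_1$ threshold $\beta_0=0.239\ldots$ if the perturbation is \emph{time-varying}. Above $\beta_0$, a time-varying adversary can make the memory at the end of every pass independent of the system, for exponentially many passes. When the matrix is free of noise, we prove a weaker, one-pass lower bound above the same threshold. That bound also covers randomized methods whose current memory is visible to the adversary.
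\end{abstract}

\maketitle

\section{Introduction}

Row-action methods, such as the randomized Kaczmarz method~\cite{SV09}, are designed for linear systems that are too large to store. They read the equations one at a time, remember only a few vectors, and return to the data as often as necessary. Their quantile variants~\cite{HNRS22,Ste23} converge even when some of the measurements are arbitrarily wrong.

A method that returns to its data need not find the same data. Coria, Haddock and Pacheco~\cite{CHP24} observed that errors are often created during access, so that noise and corruption should be allowed to change with the iteration. They proved that quantile randomized Kaczmarz (QRK) still converges, up to a horizon, when the corruption rate is small. In their experiments, static and time-varying perturbations had almost the same effect. This raises a basic question about the model: \emph{is a time-varying perturbation any harder than a static one?}

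With unlimited memory it is not, since one can save the first copy of the system and ignore the rest. The question is therefore one about low-memory methods, and we answer it for deterministic methods that read a tall Gaussian system in passes. Against a static perturbation, nearly linear memory suffices at every corruption rate below $50\%$. Against a time-varying perturbation, which in our model includes a small amount of noise in the matrix, subquadratic memory suffices below $23.9\ldots\%$ and fails above it.

\subsection{Problem set-up}\label{subsec:problem}

Let $A\in\R^{m\times n}$, $\vx^*\in\R^n$ and $\vb=A\vx^*$. This system is fixed once and for all. In the $k$th iteration, or \emph{pass}, a method reads, in the order $1,\dots,m$, the equations defined by
\[
A^{(k)}=A+E^{(k)},\qquad \vb^{(k)}=\vb+\vn^{(k)}+\vc^{(k)} .
\]
Here $\vc^{(k)}$ is the corruption, while $\vn^{(k)}$ and $E^{(k)}$ are noise. The perturbation is \emph{$(\beta,\sigma)$-admissible} if, for every $k$,
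\[
\|\vc^{(k)}\|_{\ell_0}\le\beta m,\qquad \|\vn^{(k)}\|_\infty\le\sigma,\qquad \|E^{(k)}\|_F\le\sigma\sqrt m .
\]
It may depend on $A$, on $\vx^*$ and on the method. It is \emph{static} if it does not depend on $k$, and \emph{time-varying} in general.

The perturbations of~\cite{CHP24} have $E^{(k)}=0$. Noise in the matrix appears in the doubly noisy systems of~\cite{BBDLM24}. For the tall Gaussian matrices considered here, our condition says that $\|E^{(k)}\|_F$ is at most about $\sigma$ times the smallest singular value of $A$, or equivalently about $\sigma n^{-1/2}\|A\|_F$. The noise need not be spread evenly over the rows.

\begin{definition}\label{def:method}
A \emph{deterministic $S$-bit method} has a state in $\{0,1\}^S$ with a fixed initial value. When it reads equation $i$ in pass $k$, its new state is a Borel function, which may depend on $k$ and $i$, of the old state and that equation. Its iterate $\vx^{(k)}$ is a function of $k$ and of the state at the end of pass $k$.
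\end{definition}

The definition places no limit on computation. The only resources are memory and passes.

\subsection{Organization}
Section~\ref{subsec:related} reviews earlier work, Section~\ref{subsec:notation} fixes notation and records the standard facts that we use, and Section~\ref{subsec:method} describes a method that attains the time-varying threshold. Our results are stated in Section~\ref{subsec:contributions} and proved in Section~\ref{sec:theory}. Section~\ref{sec:conclusion} lists what remains open.

\subsection{Related work}\label{subsec:related}

QRK was introduced in~\cite{HNRS22}, analyzed under spectral conditions in~\cite{Ste23}, and accelerated by block averaging in~\cite{CJNR23}. Recent work treats streaming systems with Massart noise~\cite{JNR25,BCCMNW26} and averaging beyond the noise horizon~\cite{SR26}. These papers analyze particular iterations, whereas our lower bound applies to every method in Definition~\ref{def:method}.

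The constant $\beta_0$ is due to Dwork, McSherry and Talwar~\cite{DMT07}, who identified it as the breakdown point of $\ell_1$ decoding for tall Gaussian matrices; see also~\cite{KP19}. It is not a barrier for general algorithms. With polynomially many equations and polynomial memory, list-decodable regression~\cite{KKK19} handles every rate below $1/2$ in polynomial time.

Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP22} gave randomized algorithms for robust regression in nearly linear memory, for independent samples from a fixed, slightly contaminated distribution. Memory lower bounds are known for regression~\cite{SSV19} and for problems with a hidden direction~\cite{DS18,DH24}. They concern a single pass, or they weaken as the number of passes grows. Adaptive adversaries are known to increase the memory needed for other streaming problems~\cite{KMNS21,ABJSSWZ22}. We know of no earlier separation between static and time-varying perturbations of a fixed linear system.

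We borrow several ideas. Hiding a direction by matching conditional moments comes from statistical query lower bounds~\cite{DKS19,DKPPS21,DPLB24}. Concentration of measure was used to construct poisoning attacks in~\cite{MDM19}, and reverse hypercontractivity was used to prove information-theoretic converses in~\cite{LHV20}. Our static algorithm combines spectral filtering~\cite{DKKLMS19,JLT20,DKPP22} with Hermite moments conditioned on the response~\cite{DPLB24,DIKZ25}.

\subsection{Notation and assumptions}\label{subsec:notation}

Vectors are boldfaced, $[m]=\{1,\dots,m\}$, and $\va_i$ is the $i$th row of $A$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. Logarithms are natural, $\KL$ is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information. We write $\gamma=\mathcal N(0,I_n/n)$ and let $g$ denote a standard normal variable. Put
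\[
t_0=\sqrt{2\log2},\qquad \beta_0=\PP(|g|>t_0)=0.239\ldots .
\]
The number $t_0$ is characterized by $\E\big[|g|\mathbf 1_{|g|>t_0}\big]=\frac12\E|g|$.

\begin{assumption}\label{ass:gauss}
The entries of $A$ are independent $\mathcal N(0,1)$ variables, $m\ge n$, and $n$ is sufficiently large in terms of the fixed parameters of the statement in question.
\end{assumption}

We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:rev} \emph{Reverse hypercontractivity}~\cite{Bor82}. Let $\tau\in(0,1)$ and $\rho=1-\tau$. Let $\vx,\vw\sim\gamma$ be independent and $\vv=\rho\vx+\sqrt{1-\rho^2}\,\vw$. For functions $f_1,f_2$ with values in $[0,1]$,
\[
\E f_1(\vx)f_2(\vv)\ge(\E f_1^\tau\,\E f_2^\tau)^{1/\tau}\ge(\E f_1\,\E f_2)^{1/\tau}.
\]
\item\label{F:iso} \emph{Gaussian isoperimetry}~\cite{Led01}. If a set has standard Gaussian measure at least $e^{-a}$, then a standard Gaussian vector is within distance $\sqrt{2a}+r$ of it with probability at least $1-e^{-r^2/2}$.
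\item\label{F:tal} \emph{Talagrand's inequality}~\cite{Tal96}. Every law $\mu$ on $\R^n$ has a coupling $(\vx,\vv)$ with $\gamma$ such that $\E\|\vx-\vv\|^2\le2\KL(\mu\,\|\,\gamma)/n$.
\item\label{F:wis} \emph{Wishart matrices.} Let $Z$ be an $N\times L$ standard Gaussian matrix, with $N$ large and $L\le N/2$, and let $\mathcal W_N$ be the law of $W=Z^\top Z$. Its density $f_N$ is proportional to $(\det W)^{(N-L-1)/2}e^{-\trace(W)/2}$, and $\E W^{-1}=I_L/(N-L-1)$. The Cholesky factor of $W$ has independent entries. Those below the diagonal are standard normal, and the squares of the diagonal entries are $\chi^2_N,\dots,\chi^2_{N-L+1}$~\cite[Ch.~3]{Mui82}. Moreover $\E\|W^{-1}\|^2=O(N^{-2})$, by~\cite[Prop.~10.4]{HMT11}. The singular values of $Z$ are within $\sqrt L+r$ of $\sqrt N$ with probability at least $1-2e^{-r^2/2}$~\cite{Ver18}.
\end{enumerate}

\subsection{A sign-averaged Kaczmarz method}\label{subsec:method}

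Below $\beta_0$, a classical method suffices. Algorithm~\ref{alg:sign} averages Kaczmarz directions weighted by the signs of their residuals. It is the $\ell_1$ subgradient method with geometrically decreasing steps~\cite{Gof77}; compare~\cite{HNRS22,JNR25}.

\begin{algorithm}
\caption{Sign-averaged Kaczmarz}\label{alg:sign}
\begin{algorithmic}[1]
\Procedure{SignAK}{$\beta,\sigma,N$}
\State $\kappa=\beta_0-\beta$, \ $\vx^{(0)}=\mathbf 0$, \ $R_0=2$
\For{$k=1,\dots,N$}
\State in one pass, accumulate $\vd=\frac1m\sum_{i=1}^m\sign\big(\inner{\va_i^{(k)}}{\vx^{(k-1)}}-b_i^{(k)}\big)\,\va_i^{(k)}$
\State $\vx^{(k)}=\vx^{(k-1)}-\frac{\kappa}{9}R_{k-1}\vd$
\State $R_k=\max\{(1-\kappa^2/72)R_{k-1},\ 48\sigma/\kappa\}$
\EndFor
\State \Return $\vx^{(N)}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main contributions}\label{subsec:contributions}

Our main result says that above $\beta_0$, a time-varying adversary can prevent a low-memory method from retaining anything about the system from one pass to the next.

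\begin{theorem}\label{thm:main}
Let $\beta_0<\beta<1$ and $\sigma>0$. There is $c=c(\beta,\sigma)>0$ such that the following holds under Assumption~\ref{ass:gauss}. Suppose that
\[
m\le e^{cn}\qquad\text{and}\qquad S\le c\min\{m,n^2\},
\]
and let $\vx^*\sim\gamma$ be independent of $A$. Every deterministic $S$-bit method has a sequence of states $s_1^*,s_2^*,\dots$, which depends on neither $A$ nor $\vx^*$, with this property. With probability at least $1-e^{-cn}$ over $(A,\vx^*)$, there is a $(\beta,\sigma)$-admissible time-varying perturbation under which, for every $1\le k\le e^{cn}$, the state after pass $k$ is $s_k^*$ and
\[
\|\vx^{(k)}-\vx^*\|\ge0.9 .
\]
\end{theorem}

For comparison, the zero vector has error close to $1$.

\begin{remark}
In the proof, $s_k^*$ and the perturbation in pass $k$ depend on the method only through its first $k$ passes. By conditioning, the error bound therefore also holds for randomized methods whose random bits for each pass are shown to the adversary at the start of that pass.
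\end{remark}

The threshold in Theorem~\ref{thm:main} cannot be lowered. The next statement follows from the ideas of~\cite{DMT07,Gof77}, and we prove it for completeness.

\begin{theorem}\label{thm:upper}
Let $0\le\beta<\beta_0$, $\kappa=\beta_0-\beta$ and $0<\sigma\le\kappa/24$. There are $C,c>0$, depending only on $\beta$, such that under Assumption~\ref{ass:gauss} with $m\ge Cn$, the following holds with probability at least $1-e^{-cm}$. For every $\|\vx^*\|\le2$, every $(\beta,\sigma)$-admissible time-varying perturbation and every $k$, Algorithm~\ref{alg:sign}, run with $Cn\log(m/\sigma)$ bits of memory, satisfies
\[
\|\vx^{(k)}-\vx^*\|\le\max\{2(1-\kappa^2/72)^k,\ 48\sigma/\kappa\}.
\]
\end{theorem}

If the same adversary must use one perturbation in every pass, the barrier at $\beta_0$ disappears.

\begin{theorem}\label{thm:static}
There is an absolute constant $d_0\ge2$ with the following property. For $0\le\beta<1/2$ and $d\ge d_0$, there are $C,\sigma_0>0$ such that, under Assumption~\ref{ass:gauss} with $n^{d_0}\le m\le n^d$ and $1/n\le\sigma\le\sigma_0$, some deterministic method with $Cn\log n$ bits and at most $\exp(\log^Cn)$ passes does the following. With probability $1-o(1)$ over $A$, for every $\|\vx^*\|\le2$ and every $(\beta,\sigma)$-admissible static perturbation, it returns $\vx$ with $\|\vx-\vx^*\|\le C\sigma$.
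\end{theorem}

These three theorems determine both breakdown points. Fix an integer $d\ge d_0$, and let $m=n^d$ and $n\to\infty$. Call $\beta$ \emph{tolerable} for a class of perturbations if there is $C$ such that, for every sufficiently small fixed $\sigma>0$, some deterministic method with $o(n^2)$ bits and $e^{o(n)}$ passes attains error at most $C\sigma$. We require this, with probability $1-o(1)$ over $A$, for all $\|\vx^*\|\le2$ and all $(\beta,\sigma)$-admissible perturbations in the class.

\begin{corollary}\label{cor:breakdown}
Under Assumption~\ref{ass:gauss}, the supremum of the tolerable corruption rates is $1/2$ for static perturbations and $\beta_0$ for time-varying perturbations.
\end{corollary}

Theorem~\ref{thm:main} uses noise in the matrix and advance knowledge of any random bits. Our last result uses neither, but it covers only one pass of limited length.

\begin{theorem}\label{thm:onepass}
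Let $\beta_0<\beta<1$ and $\sigma>0$. There is $c=c(\beta,\sigma)>0$ such that the following holds under Assumption~\ref{ass:gauss}. Suppose that $S\ge1$ and $m\le cn(n^2/S)^{1/3}$, and let $\vx^*\sim\gamma$ be independent of $A$. Consider an $S$-bit method that may use fresh private random bits at every step. An adversary who knows $A$ and $\vx^*$ and sees the current state can produce, during the first pass, a $(\beta,\sigma)$-admissible perturbation with $E^{(1)}=0$ for which $\|\vx^{(1)}-\vx^*\|\ge0.9$ with probability at least $0.9$.
\end{theorem}

Thus, with $n^{1+o(1)}$ bits, a single pass needs $n^{4/3-o(1)}$ equations to succeed above $\beta_0$ against such an adversary.

\section{Theoretical Results}\label{sec:theory}

In Section~\ref{subsec:block} we show that corrupting about a $\beta_0$ fraction of a short block of equations makes every subquadratic summary of that block nearly uninformative. This leakage is small but not zero, and it could accumulate over many blocks and passes. In Section~\ref{subsec:proofmain} we use the noise to remove it completely, which proves Theorem~\ref{thm:main}. The remaining results are proved in Sections~\ref{subsec:proofupper}--\ref{subsec:proofrest}.

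\subsection{The information in one block of equations}\label{subsec:block}

Define the \emph{folding map}
\[
\psi(t)=\begin{cases}t,&|t|\le t_0,\\ -\sign(t)\sqrt{-2\log(1-e^{-t^2/2})},&|t|>t_0.\end{cases}
\]
We apply it to vectors entrywise. It changes $g$ with probability $\beta_0$.

\begin{lemma}\label{lem:fold}
We have $\E[g\mid\psi(g)]=0$.
\end{lemma}

\begin{proof}
For $u\in(0,t_0)$, define $w=w(u)\in(t_0,\infty)$ by $e^{-u^2/2}+e^{-w^2/2}=1$. This is a decreasing bijection, $\psi(-w)=u=\psi(u)$, and differentiation gives $ue^{-u^2/2}=we^{-w^2/2}|w'(u)|$. For bounded Borel $f$, the contributions of $g\in(0,t_0)$ and of $g<-t_0$ to $\E[gf(\psi(g))]$ therefore cancel. By symmetry, so do those of the other two intervals.
\end{proof}

For a matrix $B\in\R^{\ell\times n}$ of rank $\ell$ and a vector $\vv\in\R^n$, put
\begin{equation}\label{eq:labels}
O_B=(BB^\top)^{-1/2}B,\qquad \vg(B,\vv)=\sqrt n\,O_B\vv,\qquad \vy(B,\vv)=\psi(\vg(B,\vv)).
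\end{equation}
When $B$ is Gaussian and $\ell\ll n$, the vector $\vg(B,\vv)$ is close to $B\vv$. The rows of $O_B$ are orthonormal. So if $\vv\sim\gamma$ is independent of $B$, then $\vg(B,\vv)$ is standard Gaussian and independent of $B$.

\begin{lemma}\label{lem:info}
Let $n$ be large and $1\le\ell\le L\le n/8$. Let $B\in\R^{\ell\times n}$ be standard Gaussian, let $\vv\sim\gamma$ be independent of $B$, and let $\vy=\vy(B,\vv)$. If $s\in\{0,1\}^S$ is a possibly randomized function of $(B,\vy)$, then
\[
I(\vv;s)\le H:=\frac SL+C_0\frac{L^2}{n},
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
The idea is that $s$ says equally much about each of $L$ independent samples from the posterior of $\vv$, while these samples are nearly independent of one another.

Given $(B,\vy,s)$, draw independent vectors $\vv_1,\dots,\vv_L$ from the law of $\vv$ given $(B,\vy)$. Each pair $(\vv_j,s)$ has the law of $(\vv,s)$. Let $V\in\R^{n\times L}$ have columns $\sqrt n\,\vv_j$, and let $\Gamma$ be the standard Gaussian law on $\R^{n\times L}$. Relative entropy with respect to a product measure is superadditive, so
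\begin{equation}\label{eq:replica}
L\,I(\vv;s)\le\E\KL(\law(V\mid s)\,\|\,\Gamma)=I(V;s)+\KL(\law(V)\,\|\,\Gamma)\le S+\KL(\law(V)\,\|\,\Gamma).
\end{equation}
It remains to show that the last term is $O(L^3/n)$.

We may write
\[
V=O_B^\top G+(I_n-O_B^\top O_B)Z,
\]
where $B,G,Z$ are independent, $Z\sim\Gamma$, and the columns $\vg_1,\dots,\vg_L$ of $G$ are conditionally independent samples from the law of $\vg(B,\vv)$ given $\vy$. For an orthogonal matrix $U$, replacing $(B,Z)$ by $(BU^\top,UZ)$ replaces $V$ by $UV$. So $\law(V)$, like $\Gamma$, is invariant under $V\mapsto UV$, and the two laws have the same conditional law given $V^\top V$. Also,
\[
V^\top V=D+W,\qquad D=G^\top G,
\]
where $W\sim\mathcal W_{n-\ell}$ is independent of $D$. Put $Y=W^{-1/2}DW^{-1/2}$. By convexity of relative entropy and~\ref{F:wis},
\begin{align*}
\KL(\law(V)\,\|\,\Gamma)&=\KL(\law(D+W)\,\|\,\mathcal W_n)\le\E\log\frac{f_{n-\ell}(W)}{f_n(D+W)}\\
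&=\KL(\mathcal W_{n-\ell}\,\|\,\mathcal W_n)+\frac12\,\E\big[\trace(D)-(n-L-1)\log\det(I_L+Y)\big].
\end{align*}

By the description of the Cholesky factor, the first term is a sum of $L$ terms $\KL(\chi^2_a\,\|\,\chi^2_{a+\ell})$ with $a\ge n/2$. If $\lambda$ is the logarithm of the gamma function, each of them equals
\[
\lambda\Big(\frac{a+\ell}2\Big)-\lambda\Big(\frac a2\Big)-\frac\ell2\lambda'\Big(\frac a2\Big)\le\frac{\ell^2}8\lambda''\Big(\frac a2\Big)=O(L^2/n).
\]

For the second term, use $\log\det(I_L+Y)\ge\trace(Y)-\frac12\|Y\|_F^2$. Since $\E\trace(Y)=\E\trace(D)/(n-\ell-L-1)$, the linear terms have a nonpositive sum. The second term is therefore at most
\[
\frac n4\,\E\|W^{-1}\|^2\;\E\|D\|_F^2=O(1/n)\,\E\|D\|_F^2 .
\]
Each $\vg_j$ is standard Gaussian, so $\E D_{jj}^2=\ell^2+2\ell$. For $i\ne j$, the entry $D_{ij}=\inner{\vg_i}{\vg_j}$ is a sum of $\ell$ independent terms. They have mean zero by Lemma~\ref{lem:fold}, and second moment at most $\E g^4=3$. Hence $\E\|D\|_F^2\le6L^3$, and the lemma follows from~\eqref{eq:replica}.
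\end{proof}

We next turn this upper bound on information into a lower bound on probabilities, valid for almost every solution $\vx$.

\begin{lemma}\label{lem:reach}
In the setting of Lemma~\ref{lem:info}, let $q$ be the law of $s$. Let $\tau\in(0,1)$ and $\rho=1-\tau$. For $\vx\in\R^n$, let $p_\vx$ be the law of $s$ when instead $\vv=\rho\vx+\sqrt{1-\rho^2}\,\vw$ with $\vw\sim\gamma$. There is a set $\mathcal G$ of states with $q(\mathcal G)\ge1/2$ such that, for every $s\in\mathcal G$ and $t>0$,
\[
\gamma\{\vx:p_\vx(s)<e^{-t}q(s)\}\le e^{-\tau t+2H+1}.
\]
\end{lemma}

\begin{proof}
For $q(s)>0$, let $f_s(\vv)=\PP(s\mid\vv)/q(s)$, which is a probability density with respect to $\gamma$. Then $I(\vv;s)=\sum_sq(s)\,\E_\gamma f_s\log f_s$, and all the terms are nonnegative. By Markov's inequality, the set $\mathcal G=\{s:\E_\gamma f_s\log f_s\le2H\}$ has $q(\mathcal G)\ge1/2$. For $s\in\mathcal G$, Jensen's inequality and the bound $u\log_+u\le u\log u+1$ give
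\[
\E_\gamma\min(f_s,1)=\E_\gamma\big[f_se^{-\log_+f_s}\big]\ge\exp(-\E_\gamma f_s\log_+f_s)\ge e^{-2H-1}.
\]
Let $X$ be the set in the statement. Since $\E[f_s(\vv)\mid\vx]=p_\vx(s)/q(s)$, fact~\ref{F:rev} yields
\[
e^{-t}\ge\E\big[\mathbf 1_X(\vx)\min(f_s(\vv),1)\big]\ge\big(\gamma(X)e^{-2H-1}\big)^{1/\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proofmain}

Put $\Delta=(\beta-\beta_0)/5$. Decreasing $\sigma$ only strengthens the theorem, so we assume that $\sigma\le1$ and
\begin{equation}\label{eq:smallsigma}
\PP\big((1+\sigma)|g|>t_0-\sigma\big)\le\beta_0+\Delta .
\end{equation}
Let $\tau=\Delta\sigma^2/400$ and $\rho=1-\tau$. Given a block length $L$ with $\sqrt n\le L\le\tau^2n/16$, split $[m]$ into $J=\lceil m/L\rceil\le2m/L$ consecutive blocks of at most $L$ indices.

For a fixed $\vx$, the \emph{$\vx$-experiment} produces a random system $(A',\vy)$ as follows. Draw a standard Gaussian matrix $A'$, with blocks $B_1,\dots,B_J$, and independent vectors $\vw_1,\dots,\vw_J\sim\gamma$. On block $j$, let $\vy$ equal $\vy(B_j,\vv_j)$, where $\vv_j=\rho\vx+\sqrt{1-\rho^2}\,\vw_j$.

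We say that a system $(A',\vy)$ \emph{fits} $\vx$ if $|y_i-\inner{\va_i'}{\vx}|>\sigma/2$ for at most $(\beta-\Delta)m$ indices $i$.

\begin{lemma}\label{lem:fit}
There is $c_1>0$, depending only on $\beta$ and $\sigma$, such that for $\|\vx\|\le1+\sigma$, the outcome of the $\vx$-experiment fits $\vx$ with probability at least $1-e^{-c_1m}$.
\end{lemma}

\begin{proof}
Let $\vu=A'\vx$. Let $\vg$ and $\vz$ be the concatenations of the vectors $\vg(B_j,\vv_j)$ and $\vg(B_j,\vw_j)$, respectively, so that $\vz\sim\mathcal N(0,I_m)$. With $\Sigma_j=B_jB_j^\top/n$, the restrictions of these vectors to block $j$ satisfy
\[
\vg=\rho\,\Sigma_j^{-1/2}\vu+\sqrt{1-\rho^2}\,\vz .
\]
Call block $j$ irregular if $\|\Sigma_j^{-1/2}-I\|>\tau$. By~\ref{F:wis} and $\sqrt{L/n}\le\tau/4$, this has probability at most $2e^{-\tau^2n/32}$, independently over the blocks. So the probability of at least $\Delta m/L$ irregular blocks is at most $4^Je^{-\tau^2\Delta m/32}$, and $J\le2m/\sqrt n$. Combining this with Hoeffding's inequality, \eqref{eq:smallsigma} and $\chi^2$ tail bounds, we find that with probability at least $1-e^{-c_1m}$:
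\begin{itemize}
\item irregular blocks contain at most $\Delta m$ indices;
\item $|u_i|>t_0-\sigma$ for at most $(\beta_0+2\Delta)m$ indices;
\item $\|\vu\|^2\le9m$ and $\|\vz\|^2\le4m$.
\end{itemize}
On this event, the sum of $(g_i-u_i)^2$ over the regular blocks is at most $8\tau^2\|\vu\|^2+4\tau\|\vz\|^2\le88\tau m$. Hence $|g_i-u_i|>\sigma/2$ for at most $\Delta m$ indices in these blocks. We have now excluded at most $(\beta_0+4\Delta)m=(\beta-\Delta)m$ indices. Every other index has $|g_i|\le t_0$, so that $y_i=g_i$ and $|y_i-u_i|\le\sigma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose, in this order,
\[
\delta=\min\{\tau,c_1/4\},\qquad \varepsilon=\frac{\tau\delta}{16C_0},\qquad L=\lfloor\varepsilon n\rfloor,\qquad c\le\frac{\tau\delta\varepsilon^2}{64}.
\]
Then $L$ is an allowed block length, $S\le\delta m$, and the quantity $H$ of Lemma~\ref{lem:info} satisfies $2H+1\le\tau\delta L/2$.

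\emph{Step 1: the target states.} Let $s_0^*$ be the initial state, and suppose that $s_{k-1}^*$ has been defined. If the method enters block $j$ of pass $k$ in a given state $s$, then the state in which it leaves is an $S$-bit function of the equations in that block. Let $q_j(\cdot\mid s)$, $p_{\vx,j}(\cdot\mid s)$ and $\mathcal G_j(s)$ be the objects that Lemma~\ref{lem:reach} associates with this function.

Consider the auxiliary Markov chain which starts at $s_{k-1}^*$ and whose $j$th transition is $q_j(\cdot\mid s)$ conditioned on $\mathcal G_j(s)$. Its transition probabilities are at most $2q_j(\cdot\mid s)$. Define $s_k^*$ to be its most likely state after $J$ steps. This state has probability at least $2^{-S}$, and its definition involves neither $A$ nor $\vx^*$.

\emph{Step 2: the target is not too unlikely.} Call a path of the auxiliary chain \emph{$\vx$-good} if each of its transitions $s\to s'$ satisfies $p_{\vx,j}(s'\mid s)\ge e^{-\delta L}q_j(s'\mid s)$. By Lemma~\ref{lem:reach}, a given path is $\vx$-good for all $\vx$ outside a set of $\gamma$-measure $Je^{-\tau\delta L/2}$. Condition the chain on ending at $s_k^*$, and apply Fubini's theorem and Markov's inequality. We obtain a set $X_k$ with
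\begin{equation}\label{eq:Xk}
\gamma(X_k)\le2Je^{-\tau\delta L/2}
\end{equation}
such that, for $\vx\notin X_k$, the $\vx$-good paths ending at $s_k^*$ have total probability at least $2^{-S-1}$ under the auxiliary chain.

Now run pass $k$ from $s_{k-1}^*$ on the outcome of the $\vx$-experiment. The blocks are independent, so the states between blocks form a Markov chain with transitions $p_{\vx,j}$. For $\vx\notin X_k$, the pass therefore ends at $s_k^*$ with probability at least
\begin{equation}\label{eq:hit}
2^{-S-1}\big(e^{-\delta L}/2\big)^J\ge2e^{-4\delta m}.
\end{equation}

\emph{Step 3: a typical matrix is close to one that reaches the target.} Let $\mathcal E_k(\vx)$ be the set of matrices $A'$ for which some $\vy$ has both of these properties:
\begin{itemize}
\item the system $(A',\vy)$ fits $\vx$;
\item pass $k$, run from $s_{k-1}^*$ on $(A',\vy)$, ends at $s_k^*$.
\end{itemize}
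This is a projection of a Borel set, so it is Lebesgue measurable. Suppose that $\vx\notin X_k$ and $\|\vx\|\le1+\sigma$. By~\eqref{eq:hit} and Lemma~\ref{lem:fit}, the Gaussian measure of $\mathcal E_k(\vx)$ is at least $2e^{-4\delta m}-e^{-c_1m}\ge e^{-4\delta m}$. Apply~\ref{F:iso} with $r=\sqrt{\delta m}$. With probability at least $1-e^{-\delta m/2}$, the true matrix $A$ satisfies
\[
\|A'-A\|_F^2\le16\delta m\qquad\text{for some }A'\in\mathcal E_k(\vx).
\]

Suppose that this happens for $\vx=\vx^*$. In pass $k$, the adversary presents $A'$ and its vector $\vy$. Then $E^{(k)}=A'-A$ has Frobenius norm at most $\sigma\sqrt m$. Moreover $\|E^{(k)}\vx^*\|^2\le64\delta m$, so at most $256\delta m/\sigma^2\le\Delta m$ entries of $E^{(k)}\vx^*$ exceed $\sigma/2$ in magnitude. Since $(A',\vy)$ fits $\vx^*$, at most $\beta m$ entries of $\vy-A\vx^*$ exceed $\sigma$ in magnitude. Assign these entries to $\vc^{(k)}$ and the others to $\vn^{(k)}$. The resulting perturbation is admissible, and it takes the method from $s_{k-1}^*$ to $s_k^*$.

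\emph{Step 4: all passes.} The targets were fixed in advance, so a union bound over $k$ applies even though every pass uses the same $A$. By~\eqref{eq:Xk}, the construction fails in some pass $k\le e^{cn}$ with probability at most
\[
\PP(\|\vx^*\|>1+\sigma)+e^{cn}\big(2Je^{-\tau\delta L/2}+e^{-\delta m/2}\big).
\]
The iterate attached to $s_k^*$ is a fixed vector. By Anderson's inequality, a ball of radius $0.9$ has $\gamma$-measure at most $\PP(\|\vx^*\|\le0.9)\le e^{-c_2n}$, with $c_2>0$ absolute. So one of these iterates is within $0.9$ of $\vx^*$ with probability at most $e^{(c-c_2)n}$. Since $n\le m\le e^{cn}$ and $J\le m$, these failure probabilities sum to at most $e^{-cn}$ when $c$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{subsec:proofupper}

\begin{proof}
The function $f(t)=|t|-2(|t|-t_0)_+$ is $1$-Lipschitz, and $\E f(g)=2t_0\beta_0$. For a unit vector $\vu$ and a set $T\subset[m]$ with $|T|\le\beta m$,
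\[
\sum_{i\notin T}|\inner{\va_i}{\vu}|-\sum_{i\in T}|\inner{\va_i}{\vu}|\ge\sum_{i=1}^mf(\inner{\va_i}{\vu})-2t_0\beta m .
\]
By symmetrization and contraction, $\sup_\vu|\frac1m\sum_if(\inner{\va_i}{\vu})-\E f(g)|$ has mean $O(\sqrt{n/m})$. It is also an $m^{-1/2}$-Lipschitz function of $A$. So, with probability at least $1-e^{-cm}$, the right side above is at least $\kappa m$ for all $\vu$, and $\|A\|\le2\sqrt m$.

We show by induction that $\|\vx^{(k)}-\vx^*\|\le R_k$. Let $\vh=\vx^{(k-1)}-\vx^*$ and $R=R_{k-1}\in[48\sigma/\kappa,2]$, and suppose that $\|\vh\|\le R$. An uncorrupted residual has the form $r_i=\inner{\va_i}{\vh}+\nu_i$, where $\nu=E^{(k)}\vx^{(k-1)}-\vn^{(k)}$ satisfies $\|\nu\|_1\le5\sigma m$. For such $i$, we have $\sign(r_i)\inner{\va_i}{\vh}\ge|\inner{\va_i}{\vh}|-2|\nu_i|$. Also $\|E^{(k)}\vh\|_1\le2\sigma m$. Hence $\inner{\vd}{\vh}\ge\kappa\|\vh\|-12\sigma$. Since $\|\vd\|\le\|A^{(k)}\|/\sqrt m\le3$,
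\[
\|\vx^{(k)}-\vx^*\|^2\le\|\vh\|^2-\frac{2\kappa R}9\big(\kappa\|\vh\|-12\sigma\big)+\frac{\kappa^2R^2}9\le\Big(1-\frac{\kappa^2}{18}\Big)R^2 .
\]
The last step holds because the middle expression is largest at $\|\vh\|=R$. The new error is thus at most $(1-\kappa^2/36)R\le R_k-\frac23\kappa\sigma$. This margin absorbs the rounding errors when the iterate and the running sum are stored with $O(\log(m/\sigma))$ bits per coordinate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}\label{subsec:proofstatic}

A static system lets a method recompute a large object instead of storing it. We use this to work with moment tensors one fiber at a time.

The method clips the matrix entries that it reads to $[-n,n]$ and rounds them to multiples of $n^{-2}$. If the entries of $A$ lie in $[-n,n]$, this at most doubles $\sigma$, and we keep the name $\sigma$ for the new value. Write the resulting rows as $\tilde\va_i=\va_i+\ve_i$, the observed measurements as $\tilde b_i$, and the residuals as $r_i(\vx)=\inner{\tilde\va_i}{\vx}-\tilde b_i$. Call row $i$ \emph{good} if $\|\ve_i\|\le10\sigma$. At most $m/100$ rows are not good, and we may assume that $10\sigma\le1$.

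Let $h_j$ be the orthonormal Hermite polynomials. Mehler's formula gives $\sum_jh_j(z)^2=\infty$ for every $z$. By compactness, there is an even absolute constant $K$ such that $\sum_{j\le K/2}h_j(z)^2\ge16$ for all $|z|\le24$. For such $z$, put
\[
P_z(t)=\bigg(\frac{2\sum_{j\le K/2}h_j(z)h_j(t)}{\sum_{j\le K/2}h_j(z)^2}\bigg)^2 .
\]
These polynomials have degree at most $K$ and uniformly bounded coefficients, and $P_z(z)=4$. So, for an absolute constant $w\in(0,1)$,
\begin{equation}\label{eq:bump}
P_z\ge0,\qquad \E P_z(g)\le\tfrac14,\qquad P_z\ge1\text{ on }[z-w,z+w].
\end{equation}

Let $d_0=4K+1$ and $\eta=(1-2\beta)/4$. Below, expectations of polynomials are taken under $\mathcal N(0,I_n)$. With probability $1-o(1)$, the entries of $A$ lie in $[-n,n]$ and:
\begin{enumerate}[label=(\roman*)]
\item\label{ev:poly} $\frac1m\sum_iQ(\va_i)^2\le2\,\E Q^2$ for every polynomial $Q$ of degree at most $2K$;
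\item\label{ev:ball} for every unit vector $\vu$, at most $2\eta m$ rows satisfy $|\inner{\va_i}{\vu}|\le\eta$.
\end{enumerate}
For~\ref{ev:poly}, the empirical Gram matrix of the orthonormal Hermite basis has expected squared Frobenius distance $O(n^{4K}/m)$ from the identity. Property~\ref{ev:ball} is uniform convergence over slabs, which have VC dimension $O(n)$. We work on this event.

Let $\mathsf H_j(\va)$ be the Hermite tensor of order $j$. It is symmetric, its entries are integer polynomials in $\va$, and $\inner{\mathsf H_j(\va)}{\vu^{\otimes j}}=\sqrt{j!}\,h_j(\inner{\va}{\vu})$ for unit vectors $\vu$. Let $\Phi_i\in\R^N$, where $N=O(n^K)$, list the entries of $\mathsf H_0(\tilde\va_i),\dots,\mathsf H_K(\tilde\va_i)$.

\begin{lemma}\label{lem:filter}
There is a set $W\subset[m]$, determined by the rows $\tilde\va_i$, that omits at most $m/100$ good rows and satisfies $\|\frac1m\sum_{i\in W}\Phi_i\Phi_i^\top\|=O(1)$. Membership in $W$ can be decided deterministically with $\log^{O(1)}n$ bits and $\exp(\log^{O(1)}n)$ passes.
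\end{lemma}

\begin{proof}
Let $Q$ have degree at most $2K$. For $\|\ve\|\le1$, Taylor's formula gives $Q(\va+\ve)^2\le3\sum_l\|\nabla^lQ(\va)\|_F^2$, and the Hermite expansion gives $\E\|\nabla^lQ\|_F^2\le(2K)^l\,\E Q^2$. By~\ref{ev:poly}, it follows that $\frac1m\sum_{i\text{ good}}Q(\tilde\va_i)^2=O(\E Q^2)$. Apply this to squares of polynomials of degree $K$, and use Gaussian hypercontractivity. We obtain an absolute constant $C_1$ with $\frac1m\sum_{i\text{ good}}\inner{\vz}{\Phi_i}^4\le C_1$ for all unit vectors $\vz$. By convexity,
\begin{equation}\label{eq:fourth}
\frac1m\sum_{i\text{ good}}(\Phi_i^\top Y\Phi_i)^2\le C_1\qquad\text{whenever }Y\succeq0\text{ and }\trace(Y)=1 .
\end{equation}

Let $p=\lceil\log N\rceil$ and $W_0=[m]$. Given $W_t$, put
\[
M_t=\frac1m\sum_{i\in W_t}\Phi_i\Phi_i^\top,\qquad \xi_i=\frac{\Phi_i^\top M_t^{p-1}\Phi_i}{\trace(M_t^{p-1})} .
\]
Find the least $\theta\in\{1,2,4,\dots\}$ for which more than $2C_1m/\theta^2$ indices $i\in W_t$ have $\xi_i>\theta$, and delete those indices to form $W_{t+1}$. If there is no such $\theta$, delete nothing. By~\eqref{eq:fourth}, at most half of the deleted rows are good. So at most $m/100$ good rows are ever deleted, and in particular $M_t\ne0$.

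For every $\theta\in\{1,2,4,\dots\}$, at most $2C_1m/\theta^2$ indices of $W_{t+1}$ have $\xi_i>\theta$. Hence $\frac1m\sum_{i\in W_{t+1}}\xi_i\le C_2:=1+8C_1$. If $0\preceq M'\preceq M$, then $\trace((M')^p)\le\trace(M^{p-1}M')$~\cite[Lemma~7]{JLT20}. Writing $\Lambda_t=\trace(M_t^p)^{1/p}$ and using H\"older's inequality, we get
\[
\Lambda_{t+1}^p\le C_2\trace(M_t^{p-1})\le C_2N^{1/p}\Lambda_t^{p-1}\le eC_2\Lambda_t^{p-1}.
\]
Thus $\log(\Lambda_{t+1}/(eC_2))\le(1-1/p)\log(\Lambda_t/(eC_2))$. Since $\Lambda_0\le n^{O(1)}$, the set $W=W_{p^2}$ satisfies the required norm bound.

Each of the $p^2$ rounds consists of $O(p)$ matrix products, followed by sums and comparisons. After clearing denominators, all of these involve integers with $O(\log^2n)$ bits. So $W$ is computed from the rounded rows by a Boolean circuit of polynomial size, bounded fan-in and polylogarithmic depth. Depth-first evaluation of this circuit~\cite{Bor77} uses $\log^{O(1)}n$ bits and reads input bits $\exp(\log^{O(1)}n)$ times. Each read costs one pass, and repeated reads agree because the perturbation is static.
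\end{proof}

Given $\vx$ and a scale $r>0$, partition $[-24r,24r]$ into $O(1)$ intervals $\mathcal I$ of length at most $wr/2$, and define
\[
T_{\mathcal I,j}=\frac1m\sum_{i\in W,\ r_i(\vx)\in\mathcal I}\mathsf H_j(\tilde\va_i),\qquad1\le j\le K .
\]
A \emph{fiber} of such a tensor is a vector in $\R^n$ obtained by fixing all indices except the first.

\begin{lemma}\label{lem:direction}
There is an absolute constant $c_0\in(0,1)$ with the following property. If $r\ge42\sigma/w$ and $r\le\|\vx-\vx^*\|\le2r$, then some nonzero fiber $\vd$ of some $T_{\mathcal I,j}$ satisfies $|\inner{\vd}{\vx-\vx^*}|\ge c_0\|\vd\|\,\|\vx-\vx^*\|$.
\end{lemma}

\begin{proof}
Write $\vx-\vx^*=\alpha\vu$ with $\|\vu\|=1$ and $\alpha\in[r,2r]$. Call $i$ clean if it is good, uncorrupted, in $W$, and satisfies $|\inner{\va_i}{\vu}|\le10$. By~\ref{ev:poly} and Lemma~\ref{lem:filter}, at least $0.46m$ indices are clean. For each of them,
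\[
|r_i(\vx)/\alpha-\inner{\tilde\va_i}{\vu}|=|\inner{\ve_i}{\vx^*}-n_i|/\alpha\le21\sigma/\alpha\le w/2 .
\]
In particular, $|r_i(\vx)|\le24r$. Choose a point $\alpha z_{\mathcal I}$ in each interval $\mathcal I$. Then $|z_{\mathcal I}|\le24$, and every clean $i$ with $r_i(\vx)\in\mathcal I$ has $|\inner{\tilde\va_i}{\vu}-z_{\mathcal I}|\le w$. Using~\eqref{eq:bump} and expanding $P_{z_{\mathcal I}}$ in Hermite polynomials gives
\[
0.46\le\sum_{\mathcal I}\frac1m\sum_{i\in W,\ r_i(\vx)\in\mathcal I}P_{z_{\mathcal I}}(\inner{\tilde\va_i}{\vu})\le\frac14+O(1)\sum_{\mathcal I}\sum_{j=1}^K|\inner{T_{\mathcal I,j}}{\vu^{\otimes j}}| .
\]
So one tensor $T=T_{\mathcal I,j}$ has $|\inner{T}{\vu^{\otimes j}}|=\Omega(1)$. By Lemma~\ref{lem:filter} and the Cauchy--Schwarz inequality, $\|T\|_F=O(1)$. Summing over the fibers of $T$, we have
\[
\sum_\vd\inner{\vd}{\vu}^2\ge\inner{T}{\vu^{\otimes j}}^2=\Omega(1),\qquad\sum_\vd\|\vd\|^2=\|T\|_F^2=O(1).
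\]
Some fiber therefore has the stated property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
We describe a stage that turns a point with error at most $R$ into a point with error at most $R/2$, whenever $C\sigma\le R\le2$. Starting from the origin, $O(\log n)$ stages then suffice. Fix $\omega>0$ small in terms of $\eta$, and take $C\ge84/(w\omega)$, so that $\sigma\le\omega R$.

The stage searches a tree whose root is the given point. The children of a node $\vx$ are the points $\vx\pm c_0r\,\vd/\|\vd\|$, with coordinates rounded to multiples of $n^{-3}$. Here $r$ ranges over those of the scales $R/2,R/4,\dots$ that are at least $\omega R/2$, and $\vd$ ranges over the nonzero fibers for $\vx$ and $r$. If $\vx$ has error $\alpha\in(\omega R,R]$, then by Lemma~\ref{lem:direction} some child, before rounding, has squared error at most
\[
\alpha^2-2c_0^2r\alpha+c_0^2r^2\le(1-c_0^2/2)\alpha^2 .
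\]
Since $\alpha\ge1/n$, its squared error after rounding is at most $(1-c_0^2/4)\alpha^2$. Hence some node within depth $O(\log(1/\omega))$ has error at most $\omega R$.

The method traverses the tree to this depth and returns the first node $\vx$ for which at least $(1-\beta-\eta)m$ residuals satisfy $|r_i(\vx)|\le\sqrt\omega R$. To analyze this test, write $\vh=\vx-\vx^*$. An uncorrupted residual equals $\inner{\va_i}{\vh}+\inner{\ve_i}{\vx}-n_i$.

If $\|\vh\|\le\omega R$, then by~\ref{ev:poly} the squares of the uncorrupted residuals sum to at most $36\omega^2R^2m$. At most $36\omega m\le\eta m$ of them exceed $\sqrt\omega R$ in magnitude, so the node is accepted.

Conversely, an accepted node has at least $3\eta m$ uncorrupted residuals of magnitude at most $\sqrt\omega R$. At most $\eta m/4$ rows have $\|\ve_i\|>2\sigma/\sqrt\eta$. By~\ref{ev:ball}, one of the remaining rows has $|\inner{\va_i}{\vh}|\ge\eta\|\vh\|$, and so
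\[
\eta\|\vh\|\le\sqrt\omega R+\sigma+\frac{2\sigma}{\sqrt\eta}\,(2+\|\vh\|).
\]
Since $\sigma\le\omega R\le2\omega$, this gives $\|\vh\|\le R/2$ when $\omega$ is small.

The tree has constant depth and polynomial degree, so a depth-first traversal visits polynomially many nodes and stores $O(1)$ vectors at a time. A fiber is accumulated one row at a time, with $O(\log n)$ bits per coordinate, using Lemma~\ref{lem:filter} to decide membership in $W$. The totals are $O(n\log n)$ bits and $\exp(\log^{O(1)}n)$ passes.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:breakdown} and Theorem~\ref{thm:onepass}}\label{subsec:proofrest}

\begin{proof}[Proof of Corollary~\ref{cor:breakdown}]
In the static case, Theorem~\ref{thm:static} covers every $\beta<1/2$. If $\beta>1/2$, then a measurement vector whose two halves come from two distant solutions is admissible for both of them, so $\beta$ is not tolerable. In the time-varying case, Theorem~\ref{thm:upper} covers every $\beta<\beta_0$. Since $m\ge n^2$, Theorem~\ref{thm:main}, applied with $\sigma<0.9/C$, rules out every $\beta>\beta_0$.
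\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onepass}]
Define $\Delta$ as in Section~\ref{subsec:proofmain}, and again assume~\eqref{eq:smallsigma}. Let $L=\lceil(Sn)^{1/3}\rceil$. The hypotheses give $mL\le2cn^2$ and $L\le2cn$. Split $A$ into $J\le2m/L$ consecutive blocks $B_j$ of at most $L$ rows. In Lemma~\ref{lem:info} we have $H\le2C_0L^2/n$, so $JH\le8C_0cn$.

Let $s_j$ be the state after block $j$. Before block $j$, the adversary applies~\ref{F:tal} to the law of $\vx^*$ given $s_{j-1}$, and draws $\vv_j$ from this coupling given $\vx^*$. Thus $\vv_j\sim\gamma$ is independent of $s_{j-1}$, the triple $(\vx^*,s_{j-1},\vv_j)$ is independent of $B_j$, and
\[
\E\|\vv_j-\vx^*\|^2\le2I(\vx^*;s_{j-1})/n .
\]
The adversary presents the true rows $B_j$ with the measurements $\vy(B_j,\vv_j)$. By the chain rule, data processing and Lemma~\ref{lem:info},
\[
I(\vx^*;s_j)\le I(\vx^*;s_{j-1})+I(\vv_j;s_j\mid s_{j-1})\le I(\vx^*;s_{j-1})+H .
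\]
So $I(\vx^*;s_j)\le8C_0cn$ for all $j$. Balls of radius $0.9$ have $\gamma$-measure at most $e^{-c_2n}$, so for small $c$, Fano's inequality gives
\[
\PP\big(\|\vx^{(1)}-\vx^*\|<0.9\big)\le\frac{8C_0cn+1}{c_2n}\le0.05 .
\]

It remains to check the budget. For a block with $\ell$ rows, put $\Sigma_j=B_jB_j^\top/n$. Then $B_j\vv_j=\Sigma_j^{1/2}\vg(B_j,\vv_j)$, and so
\[
\E\|\vg(B_j,\vv_j)-B_j\vv_j\|^2=\E\|I-\Sigma_j^{1/2}\|_F^2\le\E\|I-\Sigma_j\|_F^2=\frac{\ell(\ell+1)}n .
\]
Also $\E\|B_j(\vv_j-\vx^*)\|^2\le16C_0c\,\ell$. Hence the concatenation $\vg$ of the vectors $\vg(B_j,\vv_j)$ satisfies $\E\|\vg-\vb\|^2=O(cm)$. For small $c$, with probability at least $0.95$, at most $\Delta m$ indices have $|g_i-b_i|>\sigma$ and at most $(\beta_0+2\Delta)m$ have $|b_i|>t_0-\sigma$. At every other index, the presented measurement is within $\sigma$ of $b_i$.

If the budget $\beta m$ is about to be exceeded, the adversary presents the true measurements for the rest of the pass. The perturbation is then always admissible, and the run differs from the one analyzed above with probability at most $0.05$.
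\end{proof}

\section{Conclusion}\label{sec:conclusion}

For deterministic methods with subquadratic memory and subexponentially many passes over a sufficiently tall, doubly noisy Gaussian system, time variation lowers the breakdown point from $1/2$ to $\beta_0$. In this setting no such method tolerates more time-varying corruption than the $\ell_1$ subgradient method. The results are asymptotic. In particular, the static algorithm serves to establish the separation and is not meant to be practical.

The main question that we leave open is whether Theorem~\ref{thm:main} holds when only the measurements are perturbed, as in~\cite{CHP24}. Step~3 of its proof moves the matrix, and without that freedom we have only the one-pass bound of Theorem~\ref{thm:onepass}. It would also be interesting to find the time-varying breakdown point of methods with secret randomness, and to decide whether quadratic memory remains necessary when $m$ is much smaller than $n^2$.

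\end{document}
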